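# Differentially Private Conditional Independence Testing Beyond Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\varepsilon$-differentially private tests of $X\perp\!\!\!\perp Y\mid Z$ for bounded $X,Y$ and $Z\in\mathbb R^d$. The private generalized covariance measure (GCM) of Kalemaj, Kasiviswanathan and Ramdas requires two stable regressions whose mean squared errors have product $o(1/n)$. It also inflates the sample size by a factor of order $1/\varepsilon^2$. We give a test that needs no stability assumption and relaxes the product condition. It suffices that one regression function lie in a known class of moderate size, such as a sparse model or a reproducing kernel Hilbert space, and that the other be approximated consistently at any rate. The test has the asymptotic power of the non-private GCM with known regression functions whenever $\varepsilon\sqrt n\to\infty$, and this range is best possible. We also prove matching finite-sample upper and lower bounds on the detectable signal, in which privacy costs an additive $1/(n\varepsilon)$. The results are statistical: we do not give an efficient implementation.

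## 1 Introduction

Deciding whether a treatment $X$ and an outcome $Y$ are associated after adjusting for covariates $Z$ is a conditional independence (CI) problem. From $n$ i.i.d. records, one tests

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{against}\qquad H_1: X\not\!\perp\!\!\!\perp Y\mid Z .$$

When the records describe people, one would like the result to be differentially private (DP) [3].

For continuous $Z$, no valid test has nontrivial power unless the null is restricted [2]. The GCM of Shah and Peters [2] restricts it through the regression functions $f_P=\mathbb E[X\mid Z]$ and $g_P=\mathbb E[Y\mid Z]$. It detects alternatives with $\rho_P=\mathbb E[\operatorname{cov}(X,Y\mid Z)]\ne0$.

Kalemaj, Kasiviswanathan and Ramdas [1] made the GCM private by perturbing each product of residuals. Their main theorem gives uniformly asymptotic level under two hypotheses. The vector of residual products must have constant $\ell_1$-sensitivity $\Delta$. The two fits must also be consistent, with mean squared errors satisfying the doubly robust condition $A_fA_g=o(1/n)$. Under alternatives, their statistic is shifted by $\sqrt n\rho_P/(\sigma_P^2+2\Delta^2/\varepsilon^2)^{1/2}$, where $\sigma_P^2$ is the variance of the true residual product. For $\varepsilon\le1$, it therefore detects signals of order $1/(\varepsilon\sqrt n)$.

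**Our Contributions.** We improve both the condition for validity and the power. The input to our test is a weighted list of candidates for each regression function. Let $r_f,r_g$ be the usual bounds on the mean squared errors of penalized least squares over these lists. Let $b_f\le\sqrt{r_f}$ be the part of the first error that is due to misspecification (Definition 2.2). We prove that the smallest detectable $|\rho_P|$ has order

$$\frac1{\sqrt n}+\frac1{n\varepsilon}+r_f+b_f\sqrt{r_g}, \tag{1.1}$$

in the worst case over the lists, when $r_f\le r_g$ (Theorem 4.1). The last two terms are never larger in order than the doubly robust remainder $\sqrt{r_fr_g}$, and they can be polynomially smaller.

When these two terms are $o(n^{-1/2})$ and $r_g\to0$, our p-value is uniformly asymptotically valid for every sequence of privacy parameters (Theorem 3.4). If $\varepsilon\sqrt n\to\infty$, privacy costs no asymptotic power (Theorem 3.5). No private test can achieve this for smaller $\varepsilon$ (Theorem 4.2). The p-value is computed without knowing $r_f$, $b_f$ or $r_g$.

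For example, in the kernel setting of [1], pointwise validity holds as soon as $f_P$ belongs to the kernel's Hilbert space. The function $g_P$ and the law of $Z$ may be arbitrary (Corollary 3.6).

The main difficulty is to make the residuals of $Y$ nearly orthogonal to every possible error in $f$, without overfitting and without large sensitivity. We obtain these residuals from the gradient of a log-partition function. Our statistic evaluates only the function itself, whose sensitivity is an absolute constant.

### 1.1 Related Work

**Private Conditional Independence Testing.** The closest work is [1]. Its sensitivity hypothesis is verified for kernel ridge regression with a fixed penalty $\lambda$. Consistency generally requires $\lambda\to0$, and its sensitivity bound then grows like $\lambda^{-2}$. Wang et al. [4] treat categorical $Z$, and Kim and Schrab [5] develop private permutation tests. Subsample-and-aggregate methods [6, 7] can be applied to the GCM, but they rely on its accuracy within each block of data.

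**Private Doubly Robust Inference.** Lebeda et al. [8] estimate treatment effects privately by averaging regressions fitted on many folds. Kormos and van der Vaart [9] study local privacy. The doubly robust guarantees in both works involve a product of regression errors. We know of no earlier private procedure that improves on this product for general function classes.

**Non-private Inference Beyond Double Robustness.** Without privacy, balancing weights are known to weaken the product condition [10]. Gu et al. [11] and Gu [12] obtain such improvements for general learners in the partially linear model, and Hu and Simchi-Levi [13] prove the matching lower bound. The last two terms of (1.1) have the form of Gu's bound, with description length in place of local Rademacher complexity. Our contribution is to attain this form under pure DP at the optimal privacy cost, and without partial linearity. For Hölder classes, specialized non-private estimators need less smoothness still [14, 15].

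**Techniques.** The low sensitivity of a minimized loss is used in [17], and that of a log-partition function underlies the exponential mechanism [18]. Clipped additive updates are familiar from multiaccuracy and multicalibration [19]. Our complexity measure and the proofs of Lemmas A.3 and A.4 follow [20, 21]. The randomized telescoping in Corollary 3.6 is as in [22]. The lower bounds adapt the mixtures of [13, 16] and the coupling method of [23].

## 2 Preliminaries

**Notation.** As in [1], we rescale by public bounds so that $|X|,|Y|\le1$. We do not require densities. Put

$$\chi=X-f_P(Z),\qquad \xi=Y-g_P(Z),\qquad \rho_P=\mathbb E[\chi\xi],\qquad \sigma_P^2=\operatorname{Var}(\chi\xi).$$

Given data $(x_i,y_i,z_i)_{i\le n}$, we identify a function $f$ with the vector $(f(z_i))_{i\le n}$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|f\|_P^2=\mathbb Ef(Z)^2$. The map $\operatorname{clip}_B$ projects onto $[-B,B]$. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

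### 2.1 Background on Differential Privacy

Two datasets are neighbors if they differ in one record. An algorithm is $\varepsilon$-DP if passing to a neighbor multiplies the probability of any output event by at most $e^\varepsilon$. The sensitivity of a real statistic is its largest change between neighbors.

**Lemma 2.1 (Laplace mechanism [3]).** *If $S$ and $V$ have sensitivities at most $\Delta_S$ and $\Delta_V$, then adding independent Laplace noise of scales $2\Delta_S/\varepsilon$ and $2\Delta_V/\varepsilon$ gives an $\varepsilon$-DP pair. Every function of this pair is $\varepsilon$-DP.*

### 2.2 Background on Hypothesis Testing

A sequence of tests has *uniformly asymptotic level* $\alpha\in(0,1)$ over null classes $\mathcal P_n$ if $\limsup_n\sup_{P\in\mathcal P_n}\Pr_P[\text{reject}]\le\alpha$.

Let $N$ be standard normal and $W$ an independent Laplace variable of scale one. Write $q_\alpha(\sigma,\tau)$ for the $(1-\alpha)$-quantile of $|\sigma N+\tau W|$, and put

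$$\operatorname{Pow}_P(\tau)=\Pr\big[\,|\sqrt n\rho_P+\sigma_PN+\tau W|\ge q_\alpha(\sigma_P,\tau)\,\big].$$

We call $\operatorname{Pow}_P(0)$ the *oracle power*. It is the asymptotic power of the non-private GCM that knows $f_P$ and $g_P$.

### 2.3 Dictionaries

A *dictionary* is a countable family of measurable functions on $\mathbb R^d$, with positive weights $e^{-\kappa(f)}$ that sum to one. We use a dictionary $\mathcal F$ with values in $[-2,2]$ and a dictionary $\mathcal G$ with values in $[-1,1]$. They may depend on $n$, but not on the data.

**Definition 2.2 (Model).** For $r_f,r_g\ge1/n$ and $b_f\ge0$, let $\mathcal M_n(r_f,b_f,r_g)$ be the set of $P$ for which some distribution $Q$ on $\mathcal F$ and some $g^*\in\mathcal G$ satisfy

$$\mathbb E_{f\sim Q}\Big[\|f-f_P\|_P^2+\frac{\kappa(f)}n\Big]\le r_f,\qquad \big\|\mathbb E_{f\sim Q}f-f_P\big\|_P^2\le b_f^2,\qquad \|g^*-g_P\|_P^2+\frac{\kappa(g^*)}n\le r_g .$$

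In Section 3, $\mathcal F$ may also be drawn at random, independently of the data. In that case $Q$ may depend on the draw, and the first two left-hand sides are averaged over it.

The test does not know $Q$ or $g^*$. Penalized least squares has mean squared errors $O(r_f)$ and $O(r_g)$ by Lemma A.4, so these quantities play the roles of $A_f$ and $A_g$. By Jensen's inequality one can always take $b_f^2\le r_f$. For a well-specified class, $b_f$ can be far smaller.

## 3 Private Balanced Covariance Measure

The results of this section are proved in Appendix A.

**The Statistic.** The construction has three steps.

First, we define a distribution on functions. Draw $w_0$ from $\mathcal G$ according to its weights, and set

$$w_{t+1}=\operatorname{clip}_6(w_t+f_t'-f_t),$$

where all $f_t,f_t'$ are independent draws from $\mathcal F$. Stop at an independent time that equals $t\ge0$ with probability $2^{-t-1}$. Let $\Pi$ be the law of the resulting function. It has countable support and does not depend on the data.

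Second, fix $v\in[-3,3]^n$. Independently for each $i$, draw $\zeta_i$ with density $p_{v_i}$, where

$$p_t(\zeta)=\tfrac16e^{-|\zeta|/3}\big(1+\tfrac t3\operatorname{sign}\zeta\big).$$

Also give each index one of three roles, independently and uniformly, and put

$$\ell_i(u)=\begin{cases}y_iu&\text{if $i$ is a \textit{label}},\\ \zeta_iu-u^2/2&\text{if $i$ is a \textit{probe}},\\ 0&\text{if $i$ is \textit{idle}}.\end{cases}$$

Write $\mathbb E^v$ for expectation over these draws with the data fixed. With $\beta=1/500$, define

$$M(v)=\frac3\beta\,\mathbb E^v\log\sum_w\Pi(w)\exp\Big(\beta\sum_{i=1}^n\ell_i(w(z_i))\Big).$$

For any function $f$ with values in $[-2,2]$, let

$$U(f)=\langle x-f,y\rangle-M(x-f)+M(0).$$

Third, let $J(f)=\|x-f\|^2+70\kappa(f)$ and $\mathcal E_{\mathcal F}(f)=J(f)-\min_{\mathcal F}J$. Define $\mathcal E_{\mathcal G}$ in the same way from $y$ and $\mathcal G$. Our statistics are

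$$S=\min_{f\in\mathcal F}\big\{U(f)+24\,\mathcal E_{\mathcal F}(f)\big\},$$

$$V=\min_{f\in\mathcal F,\,g\in\mathcal G}\Big\{\sum_i(x_i-f_i)^2(y_i-g_i)^2+n^{1/4}\big(\mathcal E_{\mathcal F}(f)+\mathcal E_{\mathcal G}(g)\big)\Big\}.$$

All minima are attained, because $\kappa$ has finite sublevel sets and the other terms are bounded.

To relate this to the GCM, note that $U(f)=\langle x-f,y-\hat g\rangle$ for the implicit fit $\hat g=\int_0^1\nabla M(s(x-f))\,ds$. The coordinate $\hat g_i$ does not use $(x_i,y_i)$. Moreover, appending a step $f'-f$ to the random walk costs only $\kappa(f)+\kappa(f')+\log 2$ in log-probability. This forces the residuals to be nearly orthogonal to $f'-f$, even when $\hat g$ is far from $g_P$ (Lemma A.1).

> **Algorithm 1: Private Balanced Covariance Measure**
>
> **Input:** data, $\varepsilon>0$, dictionaries $\mathcal F,\mathcal G$, and a fixed constant $\sigma_0>0$.
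>
> 1. Let $\tilde S=S+\mathrm{Lap}(1212/\varepsilon)$ and $\tilde V=V+\mathrm{Lap}(124\,n^{1/4}/\varepsilon)$.
> 2. Let $T=\tilde S/\sqrt n$, $\ \hat\sigma^2=\max\{\tilde V/n,\sigma_0^2\}$ and $\tau_n=1212/(\varepsilon\sqrt n)$.
> 3. Output the p-value $\hat p=\Pr_{N,W}\big[\,|\hat\sigma N+\tau_nW|\ge|T|\,\big]$.

**Lemma 3.1 (Sensitivity).** *For all dictionaries, $S$ has sensitivity at most $606$ and $V$ has sensitivity at most $62n^{1/4}$. Hence Algorithm 1 is $\varepsilon$-DP.*

The next theorem is the core of the paper. It holds under both the null and the alternative.

**Theorem 3.2 (Accuracy).** *For every $P\in\mathcal M_n(r_f,b_f,r_g)$,*

$$\frac1n\,\mathbb E\Big|S-\sum_i\chi_i\xi_i\Big|\le C\Big(r_f+b_f\sqrt{r_g}+\sqrt{r_g/n}\Big),$$

$$\frac1n\,\mathbb E\Big|V-\sum_i\chi_i^2\xi_i^2\Big|\le C\Big(n^{-1/4}+\sqrt{r_f+r_g}\Big).$$

**Definition 3.3 (One good fit).** Classes $\mathcal P_n$ have *one good fit* if $\mathcal P_n\subset\mathcal M_n(r_f,b_f,r_g)$ with

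$$r_f=o(n^{-1/2}),\qquad r_g=o(1),\qquad b_f^2r_g=o(n^{-1}).$$

If we name the variables so that $r_f\le r_g$, this follows from the doubly robust conditions $r_fr_g=o(1/n)$ and $r_g=o(1)$. It is strictly weaker: when $b_f=O(n^{-1/2})$, the rate $r_g$ may vanish arbitrarily slowly.

**Type-I Error Control.** In the next two theorems, $\varepsilon=\varepsilon_n$ is any positive sequence.

**Theorem 3.4 (Type-I Error Control).** *Let $\mathcal P_n$ be null classes with one good fit. The test that rejects when $\hat p\le\alpha$ has uniformly asymptotic level $\alpha$. Its rejection probability tends to $\alpha$ uniformly over those $P\in\mathcal P_n$ with $\sigma_P\ge\sigma_0$.*

If it is unknown which variable is better modelled, one can run the test in both orientations with budget $\varepsilon/2$ each. The larger p-value is valid if either orientation has one good fit.

**Power of the Test.**

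**Theorem 3.5 (Power).** *Let $\mathcal P_n$ have one good fit, with $\sigma_P\ge\sigma_0$ throughout. Then*

$$\sup_{P\in\mathcal P_n}\big|\Pr_P[\hat p\le\alpha]-\operatorname{Pow}_P(\tau_n)\big|\to0 .$$

*If $\varepsilon_n\sqrt n\to\infty$, the same holds with the oracle power $\operatorname{Pow}_P(0)$, and $(T-\sqrt n\rho_P)/\sigma_P$ converges uniformly to $\mathcal N(0,1)$.*

**Discussion on Power.** On the scale of $T$, the noise in [1] has order $1/\varepsilon$, while ours has order $1/(\varepsilon\sqrt n)$. At $\varepsilon=n^{-0.4}$, their formula gives a detection threshold of order $n^{-0.1}$. Algorithm 1 has oracle power at signals of order $n^{-0.5}$.

**Kernel and Other Regression Models.** Let $\mathcal G_{\mathrm{all}}$ consist of the step functions that take rational values in $[-1,1]$ on finitely many dyadic cubes and vanish elsewhere, with any fixed positive weights.

**Corollary 3.6.** *In each case below there are dictionaries $\mathcal F$ with $r_f+b_f=o(n^{-1/2})$, uniformly over the stated $f_P$ and all laws of $Z$.*

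1. *$f_P$ belongs to a known list of $\exp(o(\sqrt n))$ functions with values in $[-1,1]$.*
2. *$Z\in[-1,1]^d$ and $f_P(z)=\psi(\theta^\top z)$. Here $\psi:\mathbb R\to[-1,1]$ is known and $1$-Lipschitz, $\theta\in[-1,1]^d$ has at most $k$ nonzero entries, and $k\log(nd)=o(\sqrt n)$.*
3. *$f_P$ belongs to a known class of $[-1,1]$-valued functions that has, for each $u\le1$, a sup-norm $u$-net of size at most $\exp(Ku^{-p})$, where $0<p<2$.*
4. *$f_P(z)=\langle\theta,\phi(z)\rangle_{\mathcal H}$, where $\mathcal H$ is a separable Hilbert space, $\phi$ is known with $\|\phi(z)\|_{\mathcal H}\le1$, and $\theta$ ranges over a compact set. Here $\mathcal F$ is random and does not depend on the compact set.*

*Thus Theorems 3.4 and 3.5 apply whenever $r_g\to0$. With $\mathcal G=\mathcal G_{\mathrm{all}}$, this holds for every fixed law of $Z$ and every fixed $g_P$.*

## 4 Finite-Sample Guarantees and Optimality

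The results of this section are proved in Appendix B. With a conservative threshold, even consistency for $g_P$ can be dropped.

**Theorem 4.1 (Minimax Separation).** *Let $0<\alpha\le1/8$, $\varepsilon>0$ and $r_f,r_g\in[1/n,1]$. Put*

$$\rho_*=\sqrt{\frac{\log(1/\alpha)}n}+\frac{\log(1/\alpha)}{n\varepsilon}+r_f+b_f\sqrt{r_g}.$$

*There are absolute constants $C_1,c_1>0$ such that the following hold over $\mathcal M_n(r_f,b_f,r_g)$.*

1. *For all fixed dictionaries, the $\varepsilon$-DP test that rejects when $|\tilde S|/n>C_1\rho_*$ has type-I error at most $\alpha$. It has power at least $1-\alpha$ when $|\rho_P|>2C_1\rho_*$.*
2. *If $b_f^2\le r_f\le r_g$, there are dictionaries for which no $\varepsilon$-DP test of level $\alpha$ has power at least $1-\alpha$ against all $P$ with $|\rho_P|\ge c_1\min\{1,\rho_*\}$.*

For example, take $\mathcal G=\{0\}$, so that $r_g=1$ covers every $g_P$. If $f_P$ is one of $m$ known functions, then for fixed $\alpha$ the test detects signals of order

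$$\frac1{\sqrt n}+\frac1{n\varepsilon}+\frac{\log m}{n}.$$

The doubly robust remainder in this example has order $\sqrt{\log(m)/n}$. Note also that $\log m$ is not divided by $\varepsilon$.

For the next result, let $P^\rho$ be the law under which $Z$ is uniform on $[0,1]$ and, independently, $(X,Y)\in\{\pm1\}^2$ has mass function $(1+\rho xy)/4$. Its regression functions vanish and its signal is $\rho$.

**Theorem 4.2 (The Privacy Threshold is Sharp).** *Suppose that $\varepsilon_n$-DP tests have asymptotic level $\alpha$ at $P^0$ and asymptotically attain the oracle power at both $P^{1/\sqrt n}$ and $P^{-1/\sqrt n}$. Then $\varepsilon_n\sqrt n\to\infty$.*

## 5 Concluding Remarks

Private CI testing requires neither stable regressions nor the product condition on their errors. In the models studied here, privacy adds only $1/(n\varepsilon)$ to the detectable signal.

Three limitations remain. First, $M$ sums over a very large family of functions, whereas the test of [1] is efficient. We have not run experiments. Second, our constants are large and have not been optimized. Third, our hypotheses concern dictionaries, so they do not formally include every fitting procedure allowed in [1]. An efficient version for kernel classes is a natural next problem.

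## Appendix A: Proofs of Section 3

Under every density $p_t$, the variable $|\zeta|$ is exponential with mean $3$. Since $p_t=p_0-tp_0'$ almost everywhere, integration by parts gives, for Lipschitz $h$,

$$\int h\,p_t=\int h\,p_0+t\int h'\,p_0. \tag{A.1}$$

In particular, $p_t$ has mean $t$.

### A.1 Proof of Lemma 3.1

Fix $f$ and an index $j$. Replacing $\ell_j$ by zero changes $\beta^{-1}\log\sum_w\Pi(w)e^{\beta\sum_i\ell_i(w_i)}$ by at most $\sup_{|u|\le6}|\ell_j(u)|$. This is at most $6$ for a label and $6|\zeta_j|+18$ for a probe. So $M(x-f)$ and $M(0)$ each change by at most $6+36=42$. After the replacement, neither depends on record $j$. Each therefore has sensitivity at most $84$, and $U(f)$ has sensitivity at most $6+168=174$.

Taking a minimum preserves a common bound on sensitivity. Since $(x_j-f_j)^2\in[0,9]$ and $(y_j-g_j)^2\in[0,4]$, the sensitivities of $\mathcal E_{\mathcal F}(f)$ and $\mathcal E_{\mathcal G}(g)$ are at most $18$ and $8$. This gives $174+24\cdot18=606$ for $S$, and $36+26n^{1/4}\le62n^{1/4}$ for $V$. Now apply Lemma 2.1. ∎

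### A.2 The Balancing Lemma

Fix the data and $v$. Put $H(w)=\sum_i\ell_i(w_i)$, and let $\nu$ be the random probability measure $\nu(w)\propto\Pi(w)e^{\beta H(w)}$. Let $\nu_i$ be the law of $w_i$ under $\nu$, and let $\mu_i$ be the same law with $\ell_i$ replaced by zero. Then $\nu_i\propto e^{\beta\ell_i}\mu_i$. Under $\mathbb E^v$, the measure $\mu_i$ is independent of $\zeta_i$ and the role of $i$.

For a distribution $\mu$ on $[-6,6]$, let $\mu^\zeta(du)\propto e^{\beta(\zeta u-u^2/2)}\mu(du)$, and let $m_\mu(\zeta)$ be its mean. Then $m_\mu'(\zeta)=\beta\operatorname{Var}(\mu^\zeta)\in[0,1]$. Define

$$a(\mu)=\int m_\mu\,p_0,\qquad c(\mu)=1-\int m_\mu'\,p_0\in[0,1],\qquad c_i(v)=\mathbb E^vc(\mu_i).$$

The function $M$ is affine in each $v_i$. When $i$ is a probe, the derivative of $\beta^{-1}\log\sum_w\Pi(w)e^{\beta H(w)}$ in $\zeta_i$ is $m_{\mu_i}(\zeta_i)$. Otherwise it is zero. Hence (A.1) gives

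$$\partial_iM(v)=\mathbb E^va(\mu_i),\qquad \int\big(\zeta-m_\mu(\zeta)\big)p_t(\zeta)\,d\zeta=t\,c(\mu)-a(\mu). \tag{A.2}$$

Put $\vartheta=\beta(12|\zeta|+18)$, so that $e^{-\vartheta}\le d\mu^\zeta/d\mu\le e^\vartheta$. Under every $p_t$,

$$\mathbb Ee^{-\vartheta}\ge1-\mathbb E\vartheta=0.892,\qquad \mathbb Ee^\vartheta=\frac{e^{0.036}}{0.928}\le2,\qquad \mathbb E|\zeta|e^\vartheta=\frac{3e^{0.036}}{0.928^2}\le3.7. \tag{A.3}$$

**Lemma A.1 (Balance).** *For every dataset, every $v\in[-3,3]^n$ and all $f,f'\in\mathcal F$, the vector $\delta=f'-f$ satisfies*

$$\Big|\sum_i\delta_i\big(y_i-\partial_iM(v)+v_ic_i(v)\big)\Big|\le\tfrac12\|\delta\|^2+1500\big(1+\kappa(f)+\kappa(f')\big).$$

*Proof.* With probability $1/2$ the walk takes at least one step. Given this event, its position before the last step has law $\Pi$ and is independent of that step. Thus

$$\sum_w\Pi(w)e^{\beta H(w)}\ge\tfrac12e^{-\kappa(f)-\kappa(f')}\sum_w\Pi(w)e^{\beta H(\operatorname{clip}_6(w+\delta))}.$$

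Dividing by the left side and applying Jensen's inequality gives

$$\sum_i\int\big[\ell_i(\operatorname{clip}_6(u+\delta_i))-\ell_i(u)\big]\,\nu_i(du)\le500\big(1+\kappa(f)+\kappa(f')\big). \tag{A.4}$$

Let $o_i(u)=(|u+\delta_i|-6)_+$ be the amount removed by clipping. Note that $\operatorname{clip}_6(u+\delta_i)^2\le(u+\delta_i)^2-12\,o_i(u)$. The integrand in (A.4) is therefore at least

$$\begin{cases}y_i\delta_i-o_i(u)&\text{for a label},\\ (\zeta_i-u)\delta_i-\delta_i^2/2+(6-|\zeta_i|)\,o_i(u)&\text{for a probe},\end{cases}$$

and it is zero for an idle index.

Condition on $\mu_i$, and average over $\zeta_i$ and the role of $i$. For a label, $d\nu_i/d\mu_i\le e^{12\beta}$. For a probe, $\nu_i=\mu_i^{\zeta_i}$. By (A.3), the terms containing $o_i$ contribute at least

$$\tfrac13\big(-e^{0.024}+6\cdot0.892-3.7\big)\int o_i\,d\mu_i\ \ge\ 0 .$$

By (A.2), the remaining terms contribute

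$$\tfrac13\big[\delta_i\big(y_i-a(\mu_i)+v_ic(\mu_i)\big)-\delta_i^2/2\big].$$

Taking $\mathbb E^v$ in (A.4) proves one side of the bound. Exchanging $f$ and $f'$ proves the other. ∎

### A.3 Auxiliary Lemmas

In this subsection and the next, we condition on $z_1,\dots,z_n$ and on the dictionaries. The pairs $(\chi_i,\xi_i)$ are then independent and centered. We have $\mathbb E\chi_i^2\le1$ and, by Hoeffding's lemma, $\mathbb Ee^{t\chi_i}\le e^{t^2/2}$. The same holds for $\xi_i$. With $Q$ and $g^*$ from Definition 2.2, put

$$\Lambda_f=1+\mathbb E_{f\sim Q}\big[\kappa(f)+\|f-f_P\|^2\big],\qquad \Lambda_g=1+\kappa(g^*)+\|g^*-g_P\|^2 .$$

Call a random vector $v\in[-3,3]^n$ *local* if each $v_i$ is a function of $x_i$. For local $v$, the expectation $\mathbb E$ also covers the auxiliary draws. The triples $(x_i,y_i,\ell_i)$ are then independent across $i$.

**Lemma A.2 (Decoupling).** *Let $v$ be local. Let $h_1,\dots,h_n$ be bounded measurable functions of a distribution on $[-6,6]$, and put $\bar h_i=\mathbb E^vh_i(\mu_i)$. Then*

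$$\mathbb E\|\bar h\|^2\le3\,\mathbb E\sum_ih_i(\nu_i)^2,\qquad \mathbb E\langle\chi,\bar h\rangle^2\le9\,\mathbb E\sum_ih_i(\nu_i)^2,$$

$$\mathbb Ee^{\langle\chi,\bar h\rangle}\le\exp\Big(\tfrac92\sum_i\sup|h_i|^2\Big).$$

*Proof.* Let $I$ be the set of idle indices. The event $i\in I$ has probability $1/3$, is independent of $\mu_i$, and implies $\mu_i=\nu_i$. Hence $\bar h_i^2\le\mathbb E^vh_i(\mu_i)^2=3\,\mathbb E^v[\mathbf 1_{i\in I}h_i(\nu_i)^2]$, which gives the first bound. In the same way,

$$\langle\chi,\bar h\rangle=\mathbb E^v\Big[3\sum_{i\in I}\chi_ih_i(\nu_i)\Big].$$

Condition on $I$ and on $(\ell_j)_{j\notin I}$. This determines $\nu$, and the variables $(\chi_i)_{i\in I}$ remain independent with their original laws. The other two bounds follow from Jensen's inequality and the moment bounds on $\chi_i$. ∎

**Lemma A.3 (Consistency).** *If $v$ is local and $\bar v=\mathbb Ev$, then*

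$$\mathbb E\sum_i\big(a(\nu_i)-g_P(z_i)\big)^2\le C\big(\Lambda_g+\|\bar v\|^2\big).$$

*Proof.* Fix $w$. Put $\gamma=w-g_P$, $\ L_i=\ell_i(w_i)-\ell_i(g_P(z_i))$ and $L(w)=\sum_iL_i$. Since $\mathbb Ey_i=g_P(z_i)$ and $\mathbb E\zeta_i=\bar v_i$,

$$\mathbb EL_i=\tfrac13\bar v_i\gamma_i-\tfrac16\gamma_i^2\le\bar v_i^2-\tfrac18\gamma_i^2 .$$

Also $|L_i|\le|\gamma_i|(|\zeta_i|+4)$ and $|\gamma_i|\le7$. Direct integration gives $\mathbb E[(|\zeta|+4)^2e^{7\beta(|\zeta|+4)}]\le70$. Using $e^t\le1+t+t^2e^{|t|}/2$, we obtain

$$\log\mathbb Ee^{\beta L_i}\le\beta\,\mathbb EL_i+35\beta^2\gamma_i^2\le\beta\big(\bar v_i^2-\gamma_i^2/20\big). \tag{A.5}$$

Since $\nu\propto\Pi e^{\beta L}$, Jensen's inequality gives

$$\frac\beta{20}\sum_w\nu(w)\|w-g_P\|^2\le\log\sum_w\Pi(w)e^{\beta L(w)+\beta\|w-g_P\|^2/20}-\log\sum_w\Pi(w)e^{\beta L(w)} .$$

By (A.5) and independence, the first term on the right has expectation at most $\beta\|\bar v\|^2$. Because $\Pi(g^*)\ge e^{-\kappa(g^*)}/2$, the second term, including its sign, is at most $\log2+\kappa(g^*)-\beta L(g^*)$. This has expectation at most $\Lambda_g+\|\bar v\|^2$.

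Finally, Jensen's inequality and (A.3) give $(a(\mu)-t)^2\le2\int(u-t)^2\mu(du)$ for all $\mu$ and $t$. Apply this with $\mu=\nu_i$ and $t=g_P(z_i)$, and sum over $i$. ∎

**Lemma A.4 (Least Squares).** *There is a random $\Theta_f\ge0$ with $\mathbb E\Theta_f\le70\Lambda_f$ such that, simultaneously for all $f\in\mathcal F$,*

$$\tfrac12\|f-f_P\|^2+66\kappa(f)\le\mathcal E_{\mathcal F}(f)+\Theta_f .$$

*The same holds for $\mathcal G$, with a variable $\Theta_g\ge0$ satisfying $\mathbb E\Theta_g\le70\Lambda_g$.*

*Proof.* Let

$$\Xi=\sup_f\Big(\tfrac12\langle\chi,f-f_P\rangle-\tfrac18\|f-f_P\|^2-\kappa(f)\Big)_+ .$$

Then $\mathbb Ee^\Xi\le1+\sum_fe^{-\kappa(f)}=2$. Expanding the square in $J$ gives

$$J(f)-\|\chi\|^2\ge\tfrac12\|f-f_P\|^2+66\kappa(f)-4\Xi .$$

Since $\min J\le\mathbb E_QJ$, the claimed inequality holds with $\Theta_f=4\Xi+\mathbb E_QJ-\|\chi\|^2$. This has mean at most $70\Lambda_f$. Applying the inequality at a minimizer of $J$ shows that $\Theta_f\ge0$. For $\mathcal G$, use the point mass at $g^*$ in place of $Q$. ∎

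### A.4 Proof of Theorem 3.2

Let $\bar f=\mathbb E_{f\sim Q}f$ and $e=f_P-\bar f$. By Jensen's inequality, $\|e\|^2\le\Lambda_f$.

**Step 1: $U(\bar f)$ is close to $\langle\chi,\xi\rangle$.** Since $x-\bar f=\chi+e$,

$$U(\bar f)-\langle\chi,\xi\rangle=\langle e,\xi\rangle-\int_0^1\big\langle\chi+e,\ \nabla M(s(x-\bar f))-g_P\big\rangle\,ds .$$

The vector $s(x-\bar f)$ is local with mean $se$. Apply (A.2) and Lemmas A.2 and A.3, with $h_i(\mu)=a(\mu)-g_P(z_i)$. This gives

$$\begin{aligned}\mathbb E\big|U(\bar f)-\langle\chi,\xi\rangle\big|&\le\|e\|+C(1+\|e\|)\sqrt{\Lambda_g+\|e\|^2}\\&\le C\Big(\Lambda_f+(1+\|e\|)\sqrt{\Lambda_g}\Big).\end{aligned} \tag{A.6}$$

**Step 2: comparing $U(f)$ with $U(\bar f)$.** Fix $f\in\mathcal F$, and put

$$\delta_f=\bar f-f,\qquad v^s=x-\bar f+s\delta_f,\qquad t_f=\|f-f_P\|^2+\mathbb E_{f'\sim Q}\|f'-f_P\|^2 .$$

For $s\in[0,1]$ the vector $v^s$ is local. By convexity,

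$$\|v^s-\chi\|^2\le t_f,\qquad \|\delta_f\|^2\le\mathbb E_{f'\sim Q}\|f'-f\|^2\le2t_f .$$

We have

$$U(f)-U(\bar f)=\int_0^1\langle\delta_f,\ y-\nabla M(v^s)\rangle\,ds .$$

Apply Lemma A.1 at $v^s$ and average it over $f'\sim Q$, which is possible because $v^s$ does not depend on $f'$. In the correction term, write $v^s=\chi+(v^s-\chi)$ and use $0\le c_i\le1$. This yields

$$|U(f)-U(\bar f)|\le(1+\sqrt2)\,t_f+1500\big(1+\kappa(f)+\mathbb E_Q\kappa\big)+|D_f|,$$

where $D_f=\int_0^1\sum_i\chi_i\delta_{f,i}\,c_i(v^s)\,ds$.

Lemma A.2 with $h_i=\pm\delta_{f,i}\,c$, together with Jensen's inequality in $s$, shows that $\mathbb Ee^{\pm D_f}\le e^{9t_f}$. Therefore

$$\Xi'=\sup_f\big(|D_f|-9t_f-\kappa(f)\big)_+$$

satisfies $\mathbb Ee^{\Xi'}\le3$. Simultaneously for all $f\in\mathcal F$, we obtain

$$\begin{aligned}|U(f)-U(\bar f)|&\le12\|f-f_P\|^2+1501\,\kappa(f)+1500\Lambda_f+\Xi'\\&\le24\,\mathcal E_{\mathcal F}(f)+\Gamma .\end{aligned} \tag{A.7}$$

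The second line uses Lemma A.4, with $\Gamma=24\Theta_f+1500\Lambda_f+\Xi'$. Note that $\mathbb E\Gamma\le C\Lambda_f$.

**Step 3: the bound for $S$.** By (A.7), every term in the minimum defining $S$ is at least $U(\bar f)-\Gamma$. A term with $\mathcal E_{\mathcal F}(f)=0$ is at most $U(\bar f)+\Gamma$. Hence $|S-U(\bar f)|\le\Gamma$, and the final bound in (A.6) also holds with $S$ in place of $U(\bar f)$.

Now average over the covariates and the dictionaries. We have $\mathbb E\Lambda_f\le2nr_f$, $\ \mathbb E\Lambda_g\le2nr_g$ and $\mathbb E\|e\|^2\le nb_f^2$. The Cauchy–Schwarz inequality gives the first claim.

**Step 4: the bound for $V$.** All residuals are bounded. By Lemma A.4 and the inequality of arithmetic and geometric means, for all $f$ and $g$,

$$\begin{aligned}\Big|\sum_i(x_i-f_i)^2(y_i-g_i)^2-\sum_i\chi_i^2\xi_i^2\Big|&\le C\sqrt n\,\big(\|f-f_P\|+\|g-g_P\|\big)\\&\le n^{1/4}\big(\mathcal E_{\mathcal F}(f)+\mathcal E_{\mathcal G}(g)\big)+\Gamma',\end{aligned}$$

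where $\Gamma'=Cn^{3/4}+C\sqrt{n(\Theta_f+\Theta_g)}$. As in Step 3, $|V-\sum_i\chi_i^2\xi_i^2|\le\Gamma'$. Taking expectations gives the second claim. ∎

### A.5 Proof of Theorems 3.4 and 3.5

The test rejects exactly when $|T|\ge q_\alpha(\hat\sigma,\tau_n)$. Away from $(0,0)$, the function $q_\alpha$ is positive, continuous and homogeneous of degree one. It is nondecreasing in $\sigma$, because adding independent noise to a symmetric unimodal variable cannot increase the probability of a centered interval.

Take any sequence $P_n\in\mathcal P_n$, and put $\lambda_n=1/(1+\tau_n)$. It suffices to prove the claims along subsequences on which

$$\lambda_n\to\lambda\in[0,1],\qquad \sigma_{P_n}\to\sigma,\qquad \rho_{P_n}\to\rho,\qquad h_n:=\lambda_n\sqrt n\rho_{P_n}\to h\in[-\infty,\infty].$$

By Theorem 3.2 and Definition 3.3, $S=\sum_i\chi_i\xi_i+o_P(\sqrt n)$. The products $\chi_i\xi_i$ are bounded. The Lindeberg theorem, or Chebyshev's inequality if $\sigma=0$, therefore gives

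$$\lambda_nT-h_n\ \Rightarrow\ \lambda\sigma N+(1-\lambda)W. \tag{A.8}$$

Likewise $V/n\to\sigma^2+\rho^2$ in probability, and the noise in $\tilde V/n$ has scale $O(n^{-1/4}\tau_n)$. Hence, in probability,

$$\lambda_n^2\hat\sigma^2\to\lambda^2\max\{\sigma^2+\rho^2,\sigma_0^2\}.$$

If $|h|=\infty$, the rescaled threshold stays bounded in probability. Both the rejection probability and $\operatorname{Pow}_{P_n}(\tau_n)$ then tend to one.

If $h$ is finite, then $\lambda\rho=0$, and the rejection probability tends to

$$\Pr\Big[\,|h+\lambda\sigma N+(1-\lambda)W|\ge q_\alpha\big(\lambda\max\{\sigma,\sigma_0\},\,1-\lambda\big)\Big].$$

There is no atom at the threshold: under the hypotheses of either theorem, the limiting variable is continuous or identically zero. If $\sigma\ge\sigma_0$, the display is also the limit of $\operatorname{Pow}_{P_n}(\tau_n)$. Under the null we have $h=0$, so the display is at most $\alpha$, with equality if $\sigma\ge\sigma_0$.

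Finally, if $\varepsilon_n\sqrt n\to\infty$, then $\lambda=1$. In that case $\operatorname{Pow}_{P_n}(0)$ has the same limit, and (A.8) gives the asserted normality. ∎

### A.6 Proof of Corollary 3.6

**Item 1.** Use the list with uniform weights, and let $Q$ be the point mass at $f_P$.

**Item 2.** Round $\theta$ to a grid of step $1/(kn)$. This gives at most $(d(2kn+1))^k$ functions and sup-norm error at most $1/n$. With uniform weights, $r_f=O(k\log(nd)/n)$ and $b_f\le1/n$.

**Item 3.** Here constants may depend on $K$ and $p$. Put $u_0=n^{-1/(2+p)}$ and $u_l=2^{-l}u_0$. Let $L$ be the least integer with $u_L\le u_0^2$. Choose $u_l$-nets $\mathcal N_l$ with values in $[-1,1]$. Put $q_l=2^{-l(1+p/2)}$, so that $\sum_{l\ge1}q_l\le1$.

Level $0$ of the dictionary is $\mathcal N_0$. For $1\le l\le L$, level $l$ consists of the functions

$$\operatorname{clip}_2\big(h+(h''-h')/q_l\big),\qquad (h,h',h'')\in\mathcal N_0\times\mathcal N_{l-1}\times\mathcal N_l .$$

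Give level $l$ total weight at least $2^{-l-1}$, spread uniformly. Its members have $\kappa\le l+1+3Ku_l^{-p}$.

Choose $h_l\in\mathcal N_l$ within $u_l$ of $f_P$. Let $Q$ select $h_0+(h_l-h_{l-1})/q_l$ with probability $q_l$ for $1\le l\le L$, and $h_0$ otherwise. For large $n$ the clipping has no effect, since $3u_l/q_l\le6u_0^{1-p/2}\le1$. Thus $\mathbb E_Qf=h_L$, and $b_f\le u_0^2$. Moreover,

$$\mathbb E_Q\|f-f_P\|_P^2\le2u_0^2+18\sum_l\frac{u_l^2}{q_l}=O(u_0^2),\qquad \mathbb E_Q\kappa=O\Big(u_0^{-p}+\sum_lq_lu_l^{-p}\Big)=O(nu_0^2).$$

Both sums are geometric with ratio $2^{-(1-p/2)}$. So $r_f+b_f=O(n^{-2/(2+p)})=o(n^{-1/2})$.

**Item 4.** Identify $\mathcal H$ with a subspace of $\ell_2$. First suppose that $\|\theta-\theta_0\|_{\mathcal H}\le\eta$ for known $\theta_0$ and $\eta$. Put $s^2=\eta/\sqrt n$ and $m=\lceil n^2e^{\eta\sqrt n}\rceil$. Draw independent standard Gaussian sequences $G_1,\dots,G_m$, and give equal weights to the functions

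$$f_j(z)=\operatorname{clip}_2\big(\langle\theta_0,\phi(z)\rangle+s\langle G_j,\phi(z)\rangle\big).$$

For each $z$ the Gaussian series converges almost surely, and we set it to zero where it does not.

Let $h=(\theta-\theta_0)/s$ and $\omega_j=\exp(\langle G_j,h\rangle-\|h\|_{\mathcal H}^2/2)$, and take $Q(j)\propto\omega_j$. Then $\mathbb E\omega_j=1$ and $\mathbb E\omega_j^2\le e^{\eta\sqrt n}$. Weighting by $\omega_j$ shifts the law of $G_j$ by $h$. Under the weighted law, $f_j(z)$ is distributed as $\operatorname{clip}_2(f_P(z)+s\|\phi(z)\|_{\mathcal H}N)$. Since $|f_P|\le1$ almost surely, its mean squared error is at most $s^2$. Its absolute bias is at most $\mathbb E(s|N|-1)_+\le s^2$.

For any $\varphi_j=\varphi(G_j)$ bounded by $B$,

$$\mathbb E_Q\varphi-\mathbb E[\omega_1\varphi_1]=\Big(1-\frac1m\sum_j\omega_j\Big)\mathbb E_Q\varphi+\Big(\frac1m\sum_j\omega_j\varphi_j-\mathbb E[\omega_1\varphi_1]\Big).$$

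The right side has $L_2$ norm at most $2B/n$. Apply this to $f_j(z)$ and to $(f_j(z)-f_P(z))^2$, and integrate over $z$. We obtain

$$r_f+b_f\le C\big(\eta/\sqrt n+\log(2n)/n\big).$$

Now enumerate the balls with rational radii and centers in a countable dense subset of $\mathcal H$. Combine their dictionaries, giving the $k$th one total weight $2^{-k}$. For each rational $\eta>0$, finitely many balls of radius $\eta$ cover a given compact set. On that set we can therefore achieve $\limsup_n\sqrt n(r_f+b_f)\le C\eta$. Since $\eta$ is arbitrary, the claim follows.

**The last assertion.** Members of $\mathcal G_{\mathrm{all}}$ uniformly approximate every compactly supported continuous function with values in $[-1,1]$. They therefore approximate every $g_P$ in $\|\cdot\|_P$. Hence $\min_g\{\|g-g_P\|_P^2+\kappa(g)/n\}\to0$. ∎

## Appendix B: Proofs of Section 4

### B.1 Proof of Theorem 4.1

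**Item 1.** Theorem 3.2 gives $|\mathbb ES/n-\rho_P|\le C\rho_*$. By Lemma 3.1, McDiarmid's inequality and the Laplace tail bound, with probability at least $1-\alpha$,

$$|\tilde S-\mathbb ES|\le606\sqrt{\tfrac n2\log(4/\alpha)}+\frac{1212}\varepsilon\log(2/\alpha).$$

On this event $|\tilde S/n-\rho_P|\le C_1\rho_*$, which proves both error bounds.

**Item 2.** It suffices to prove a lower bound for whichever of the four terms of $\rho_*$ is largest. We take $\mathcal F=\mathcal G=\{0\}$ unless stated otherwise. Each $P^\rho$ belongs to the model. Write $L_\alpha=\log(1/\alpha)$.

*The sampling term.* Let $\rho=\frac12\min\{1,\sqrt{L_\alpha/n}\}$. We have $\mathrm{KL}(P^\rho\|P^0)\le\rho^2$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-n\rho^2}\ge\frac12\alpha^{1/4}>2\alpha$.

*The privacy term.* Let $\rho=\frac12\min\{1,L_\alpha/(n\varepsilon)\}$. Samples from $P^0$ and $P^\rho$ can be coupled to differ in $n\rho/2$ records on average. With probability at least $1/2$, they then differ in at most $n\rho$ records. Applying the privacy guarantee once for each such record shows that a level-$\alpha$ test has power at most

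$$\tfrac12+e^{\varepsilon n\rho}\alpha\le\tfrac12+\sqrt\alpha<1-\alpha .$$

*The regression terms.* Let $Z$ be uniform on $[0,1]$, and let $\omega_j(Z)\in\{\pm1\}$ encode its $j$th binary digit. Fix $u,u'\in[0,1/2]$. Under the null distribution $P_j$, let $X$ and $Y$ be conditionally independent signs with means $u\omega_j(Z)$ and $u'\omega_j(Z)$. Then

$$\frac{dP_j}{dP^{uu'}}=1+\omega_j(z)\,\frac{ux+u'y}{1+uu'xy}.$$

Under $P^{uu'}$, the second summands are centered and mutually orthogonal, with second moments at most $\frac43(u^2+u'^2)$. The chi-squared divergence of $m^{-1}\sum_{j\le m}P_j^{\otimes n}$ from $(P^{uu'})^{\otimes n}$ is therefore at most

$$m^{-1}\exp\big(\tfrac43n(u^2+u'^2)\big).$$

If this is at most one, the total variation distance is at most $1/2$. No test can then have both errors at most $\alpha$ at signal $uu'$. It remains to choose the parameters.

For the term $b_f\sqrt{r_g}$, take $u=b_f/2$, $\ u'=\sqrt{r_g}/2$ and $m$ sufficiently large. Each $P_j$ belongs to the model because $b_f^2\le r_f$.

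For the term $r_f$, we may assume $nr_f\ge2$, since otherwise the sampling term is larger. Take $u=u'=\sqrt{r_f}/4$ and $m=\lceil e^{nr_f/6}\rceil$. Let $\mathcal F=\{0,u\omega_1,\dots,u\omega_m\}$ with uniform weights. Then $\kappa\le\log3+nr_f/6\le nr_f$, and $u'^2\le r_g$. So $P^{uu'}$ and all $P_j$ belong to the model, and the signal is $r_f/16$. ∎

### B.2 Proof of Theorem 4.2

Suppose that $\varepsilon_n\sqrt n\le K$ along a subsequence. The statistic $R=n^{-1/2}\sum_ix_iy_i$ is sufficient for the family $(P^\rho)$. Let $\psi_n(r)$ be the rejection probability given $R=r$.

Given $R$, the set $\{i:x_iy_i=1\}$ is uniform among sets of its size, and it is independent of $(x_i,z_i)_{i\le n}$. The conditional laws at adjacent values of $R$ can thus be coupled to differ in one record. Privacy gives

$$|\psi_n(r+2/\sqrt n)-\psi_n(r)|\le1-e^{-\varepsilon_n}\le\varepsilon_n .$$

Hence $\psi_n$ extends to a $(K/2)$-Lipschitz function from $\mathbb R$ to $[0,1]$. Along a further subsequence, these extensions converge locally uniformly to a continuous function $\psi$.

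By the central limit theorem and the hypotheses,

$$\mathbb E\psi(N)\le\alpha,\qquad \mathbb E\psi(N\pm1)\ge\Pr\big[\,|N\pm1|\ge q_\alpha(1,0)\,\big].$$

Consider testing $\mathcal N(0,1)$ against the equal mixture of $\mathcal N(1,1)$ and $\mathcal N(-1,1)$. The likelihood ratio is proportional to $\cosh r$. The uniqueness part of the Neyman–Pearson lemma therefore forces $\psi(r)=\mathbf 1\{|r|\ge q_\alpha(1,0)\}$ almost everywhere. This contradicts the continuity of $\psi$. ∎
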